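# On Convex Reconstruction of Non-Uniformly Sparse Signals with Unknown Activity Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that the coefficients of a signal fall into known subsets, each with its own fraction of nonzero entries, or activity rate. When the rates are known, weighted $\ell_1$ minimization succeeds at every undersampling ratio above $M$, the average minimax mean-squared error of soft thresholding over the subsets. This paper asks what a single convex program can do when the rates are unknown. We prove that one convex penalty can attain $M$ for several vectors of rates in $(0,1)$ if and only if their minimax thresholds are proportional. For equal subsets with two known rates but unknown labels, we find the best phase transition over all convex penalties, and a norm that attains it. In an explicit range of rates, no convex penalty improves on unweighted $\ell_1$ minimization. For arbitrary unknown rates, we exhibit a norm without tuning parameters that always succeeds above $2M-M^2$, and we compute its exact phase transition. With $S$ equal subsets, no convex penalty improves this guarantee at any multiple of $1/S$. The worst-case price of not knowing the rates is therefore a factor of two, and this constant is sharp.**

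## I. Introduction

We study the recovery of a vector $x^{\mathsf{true}}\in\mathbb R^N$ from

$$y=Ax^{\mathsf{true}}+w, \tag{1}$$

where $A\in\mathbb R^{n\times N}$ has independent $\mathcal N(0,1/n)$ entries and $w\sim\mathcal N(0,\sigma^2I)$. The indices are split into a fixed number $S$ of known subsets $I_s$, of sizes $N_s$. We let $N\to\infty$ with $n/N\to\delta$ and $N_s/N\to\xi_s>0$. An *activity vector* $\underline\epsilon\in[0,1]^S$ specifies the class $\Sigma_N(\underline\epsilon)$ of signals with at most $k_s\triangleq\lfloor\epsilon_sN_s\rfloor$ nonzero entries in each $I_s$. The amplitudes are arbitrary.

For known $\underline\epsilon$, Som, Potter, and Schniter [1] showed by state evolution that approximate message passing (AMP), with one minimax threshold per subset, has its phase transition at

$$\delta=M^\pm(\underline\epsilon,\underline\xi)\triangleq\sum_{s=1}^S\xi_sM^\pm(\epsilon_s). \tag{2}$$

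Here $M^\pm(\epsilon)$ is the minimax mean-squared error (MSE) of soft thresholding. Weighted $\ell_1$ minimization attains (2) when the thresholds are used as weights. For $S=1$ the weight is irrelevant, so one program, basis pursuit (BP), attains (2) at every activity rate.

We ask how much of this property survives for $S>1$: *how close to (2) can one convex program come when it is not told $\underline\epsilon$?* The penalty may be any convex function chosen independently of $(A,y)$. It need not be separable, symmetric, or tractable. Theorem 1 characterizes when there is no loss. Theorem 2 solves the case in which two rates are known but their assignment to the subsets is not. Theorem 3 treats arbitrary rates and shows that, in the worst case, the fraction $1-\delta$ of measurements saved is exactly squared.

Weighted $\ell_1$ minimization with known rates was analyzed in [2], [3], and (2) was established for it in [4], [5]. Our penalties are sums of the sorted $\ell_1$ (SLOPE) norms of [6]. With Gaussian quantile weights, SLOPE adapts to one unknown sparsity level, sharply as the activity rate vanishes [7] and up to constants in general [8]. Those results do not give phase transitions at fixed rates. The curve $2m-m^2$ appears in [9] as the large-block limit for block soft thresholding when a fraction $m$ of the blocks is full and the rest are empty. The corresponding group norm, however, gives no saving once every subset is active. Earlier limits on convex penalties concern combinations of given norms [10], symmetric penalties under a known amplitude distribution [11], or restricted isometry constants [12]. The last of these treats sparsity in levels within the weighted $\ell_1$ family. Our lower bound builds on the idea, used in [11]–[13], of comparing a sublevel set with the convex hull of the signals it contains.

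## II. Background

We first recall how the phase transition of a convex program is located, and then the scalar quantities in (2).

### A. Convex Programs and Their Phase Transitions

A *penalty* $f$ is a sequence of convex functions $\mathbb R^N\to\mathbb R$, one for each $N$. In the noiseless case, $f$ *succeeds* if $x^{\mathsf{true}}$ is the unique solution of

$$\min_x f(x)\ \text{ s.t. }\ y=Ax. \tag{3}$$

With $g\sim\mathcal N(0,I_N)$ and $\Pi$ denoting Euclidean projection, define

$$\mathcal C(f,x)\triangleq\{z: z\cdot x'\le z\cdot x\text{ whenever }f(x')\le f(x)\},\qquad d(f,x)\triangleq\tfrac1N\,\mathbb E\|\Pi_{\mathcal C(f,x)}g\|_2^2 .$$

The cone $\mathcal C(f,x)$ is polar to the descent cone of $f$ at $x$, so the descent cone has statistical dimension $N(1-d(f,x))$. Write $d=d(f,x^{\mathsf{true}})$. By [14, Thm. II], for each $\eta\in(0,1)$, the probability of success is at least $1-\eta$ if $n\ge N(1-d)+\sqrt{8N\log(4/\eta)}$, and at most $\eta$ if $n\le N(1-d)-\sqrt{8N\log(4/\eta)}$.

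The phase transition of $f$ at $\underline\epsilon$ is therefore

$$\delta_f(\underline\epsilon)\triangleq1-\liminf_{N\to\infty}\ \inf_{x\in\Sigma_N(\underline\epsilon)}d(f,x). \tag{4}$$

For $\delta>\delta_f(\underline\epsilon)$, each signal in the class is recovered with probability tending uniformly to one. For $\delta<\delta_f(\underline\epsilon)$, there are signals, along a subsequence of dimensions, whose recovery probability tends to zero.

### B. Soft Thresholding and Minimax MSE

Let $V\sim\mathcal N(0,1)$ have density $\phi$ and distribution function $\Phi$, and let $G\triangleq2\Phi-1$. At activity rate $\epsilon$, the worst-case MSE of soft thresholding at level $\tau$ is [1, eq. (23)]

$$R(\epsilon,\tau)\triangleq\epsilon(1+\tau^2)+(1-\epsilon)\,\mathbb E(|V|-\tau)_+^2. \tag{5}$$

Its infimum over $\tau\ge0$ is $M^\pm(\epsilon)$. For $0<\epsilon<1$, the minimizer $\tau^\pm(\epsilon)$ is the unique solution of

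$$\epsilon\tau=(1-\epsilon)\,\mathbb E(|V|-\tau)_+. \tag{6}$$

It decreases strictly from $\tau^\pm(0)=\infty$ to $\tau^\pm(1)=0$. Also, $M^\pm(0)=0$ and $M^\pm(1)=1$. The phase transition of BP is $M^\pm(\epsilon)$, where $\epsilon=\sum_s\xi_s\epsilon_s$ is the global activity rate [9], [14].

## III. Unknown Activity Rates

We reduce the problem to one about nonincreasing functions. Integrals without limits are over $(0,1)$, and relations between functions hold almost everywhere.

### A. Profiles and Sorted Norms

A *profile* is a tuple $v=(v_1,\dots,v_S)$ of functions in $L^2(0,1)$. We use the inner product

$$\langle v,v'\rangle\triangleq\sum_s\xi_s\int v_sv_s'$$

and its norm $\|\cdot\|$. Replacing $\xi_s$ by $N_s/N$ gives $\langle v,v'\rangle_N$, which differs from $\langle v,v'\rangle$ by $o(1)\|v\|\|v'\|$. Let $\mathcal K$ be the closed convex cone of profiles whose components are nonnegative and nonincreasing.

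For component $s$, divide $(0,1)$ into $N_s$ equal *cells*. Given $x\in\mathbb R^N$, let $x^\downarrow\in\mathcal K$ be the profile whose $s$th component equals, on the $i$th cell, the $i$th largest magnitude of $x$ in $I_s$. For $\lambda\in\mathcal K$, define

$$J_\lambda(x)\triangleq N\langle\lambda,x^\downarrow\rangle_N. \tag{7}$$

This convex function is a sum of sorted $\ell_1$ penalties, one per subset, whose weights are the cell averages of $\lambda_s$. A single function used as a profile is understood to be repeated $S$ times.

Let $q(u)\triangleq\Phi^{-1}(1-u/2)$, so that $\int q^2=1$. With $\tau=\tau^\pm(\epsilon)$, define

$$\gamma_\epsilon(u)\triangleq\begin{cases}0,&u\le\epsilon\\ q\big(\frac{u-\epsilon}{1-\epsilon}\big),&u>\epsilon,\end{cases}\qquad \omega_\epsilon(u)\triangleq\begin{cases}\tau,&u\le\epsilon\\ \min\{\gamma_\epsilon(u),\tau\},&u>\epsilon.\end{cases} \tag{8}$$

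We write $\gamma_{\underline\epsilon}$ and $\omega_{\underline\epsilon}$ for the profiles with components $\gamma_{\epsilon_s}$ and $\omega_{\epsilon_s}$.

The profile $\gamma_{\underline\epsilon}$ describes the Gaussian entries outside the support. Fix a set $T$ with $|T\cap I_s|=k_s$. Let $\tilde g_s$ vanish on the first $k_s$ cells and then list the magnitudes of $g$ on $I_s\setminus T$ in decreasing order. Empirical quantiles converge in probability, and $\mathbb E\int\tilde g_s^2=1-k_s/N_s\to\int\gamma_{\epsilon_s}^2$. Convergence in measure together with convergence of norms gives

$$\mathbb E\|\tilde g-\gamma_{\underline\epsilon}\|^2\to0. \tag{9}$$

Call $h\in L^2(0,1)$ *balanced* if $\int h=0$ and, for some $t$, we have $h\le0$ on $(0,t)$ and $h\ge0$ on $(t,1)$. For such $h$ and any nonincreasing $v\in L^2(0,1)$,

$$\int hv\le0,\quad\text{with equality if $v$ is constant on }\{h\ne0\}. \tag{10}$$

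Indeed, either $h=0$, or $0<t<1$ and $h\cdot(v-v(t))\le0$.

By (6), $\gamma_\epsilon-\omega_\epsilon$ is balanced, and $\omega_\epsilon$ is constant where this difference is nonzero. Hence $\gamma_\epsilon-\omega_\epsilon$ is orthogonal to every square-integrable function of $\omega_\epsilon$. For $0\le c\le\tau^\pm(\epsilon)$, we have $\int(\gamma_\epsilon-\min\{\omega_\epsilon,c\})^2=R(\epsilon,c)-\epsilon$. The Pythagorean theorem then gives, for all $c\ge0$,

$$\int(\omega_\epsilon-c)_+^2=R\big(\epsilon,\min\{c,\tau^\pm(\epsilon)\}\big)-M^\pm(\epsilon). \tag{11}$$

Taking $c=0$, and using Gaussian integration by parts for the last equality, we get

$$1-M^\pm(\epsilon)=\int\omega_\epsilon^2=\int\gamma_\epsilon\omega_\epsilon=(1-\epsilon)\,G(\tau^\pm(\epsilon)). \tag{12}$$

### B. Bounds on the Phase Transition

The first lemma gives an upper bound for the penalties (7).

**Lemma 1.** *Let $\lambda\in\mathcal K$, and let $v\neq0$ be a profile with $0\le v\le\lambda$ and $v_s=\lambda_s$ on $(0,\epsilon_s)$ for all $s$. Then*

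$$\delta_{J_\lambda}(\underline\epsilon)\le1-\langle\gamma_{\underline\epsilon},v\rangle^2/\|v\|^2 .$$

*Proof.* Given $x\in\Sigma_N(\underline\epsilon)$, choose a set $T$ containing its support with $|T\cap I_s|=k_s$. Order $I_s$ by listing $T\cap I_s$ in decreasing order of $|x_i|$, followed by $I_s\setminus T$ in decreasing order of $|g_i|$. In this order, let the magnitudes of $z\in\mathbb R^N$ be the cell averages of $v_s$. Give $z$ the signs of $x$ on $T$, taking $+$ at zeros, and the signs of $g$ elsewhere.

Then $z\cdot x=J_\lambda(x)$, while $z\cdot x'\le J_\lambda(x')$ for all $x'$ by the rearrangement inequality. Thus $z\in\partial J_\lambda(x)\subset\mathcal C(J_\lambda,x)$. Both $\|z\|_2$ and the restriction $z_T$ are deterministic. By (9), uniformly in $x$,

$$\tfrac1N\|z\|_2^2\to\|v\|^2,\qquad\tfrac1N\mathbb E\{g\cdot z\}=\mathbb E\langle\tilde g,v\rangle_N\to\langle\gamma_{\underline\epsilon},v\rangle. \tag{13}$$

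The claim follows from $\|\Pi_{\mathcal C(J_\lambda,x)}g\|_2\ge g\cdot z/\|z\|_2$ and Jensen's inequality. ∎

The second lemma applies to every convex penalty.

**Lemma 2.** *Let $\underline\epsilon^1,\dots,\underline\epsilon^L$ be activity vectors, and let $p^1,\dots,p^L\in\mathcal K$ satisfy $p_s^j=0$ on $(\epsilon_s^j,1)$. For every penalty $f$, there are an index $\ell$ and a profile $v\in\mathcal K$ such that*

$$\|v\|\le1,\qquad\langle\gamma_{\underline\epsilon^\ell},v\rangle\ge\sqrt{1-\delta_f(\underline\epsilon^\ell)},\qquad\langle v,p^\ell\rangle\ge\langle v,p^j\rangle\ \text{ for all }j. \tag{14}$$

*Proof.* Call a point $x$ with support $T$ *regular* if the restriction of $f$ to $\mathbb R^T$ either has a nonzero gradient at $x$ or is constant near $x$. Almost every point of $\mathbb R^T$ is regular. This holds because a finite convex function is differentiable almost everywhere [15, Thm. 25.5], and the boundary of its convex set of minimizers has measure zero.

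At a regular point, the restrictions $z_T$ of all $z\in\mathcal C(f,x)$ lie on one line. In the first case, every direction in $\mathbb R^T$ having negative inner product with the gradient is a descent direction, so $z_T$ is a multiple of the gradient. In the second case, $z_T=0$.

Consider the finite group of signed permutations that preserve each $I_s$. For each $N$ and $j$, choose a signal $x^j$ such that:

- it has exactly $\lfloor\epsilon_s^jN_s\rfloor$ nonzero entries in $I_s$, of distinct magnitudes;
- every point in its orbit is regular;
- $(x^j)^\downarrow\to p^j$ as $N\to\infty$.

A small generic perturbation of the first $\lfloor\epsilon_s^jN_s\rfloor$ cell averages of each $p_s^j$ has these properties.

Let $x$ maximize $f$ over the union of the $L$ orbits, and let $T$ be its support. Along a subsequence, $x$ lies in the orbit of $x^\ell$ for a fixed $\ell$. If $\delta_f(\underline\epsilon^\ell)=1$, take $v=0$. Otherwise, $d\triangleq d(f,x)$ satisfies $\liminf d\ge1-\delta_f(\underline\epsilon^\ell)>0$.

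Every $z\in\mathcal C(f,x)$ obeys $z\cdot x\ge z\cdot x'$ for all $x'$ in the orbits. Maximizing over the $j$th orbit gives

$$\langle z^\downarrow,(x^\ell)^\downarrow\rangle_N\ge\tfrac1Nz\cdot x\ge\langle z^\downarrow,(x^j)^\downarrow\rangle_N. \tag{15}$$

Moving one entry of $x$ from $i\in T\cap I_s$ to $i'\in I_s\setminus T$, with either sign, gives $|z_i|\ge|z_{i'}|$. Thus $T$ holds the largest magnitudes of $z$ in each subset. It follows that, for a fixed unit vector $e$,

$$g\cdot z\le|g\cdot e|\,\|z\|_2+N\langle\tilde g,z^\downarrow\rangle_N .$$

Now take $z=\Pi_{\mathcal C(f,x)}g$, so that $\mathbb E\{g\cdot z\}=\mathbb E\|z\|_2^2=Nd\le N$. By Cauchy–Schwarz and (9),

$$d\le\langle\gamma_{\underline\epsilon^\ell},\mathbb Ez^\downarrow\rangle+o(1).$$

The profiles

$$v^{(N)}\triangleq\mathbb Ez^\downarrow/\sqrt d \tag{16}$$

belong to $\mathcal K$ and have norm at most $1+o(1)$. Let $v$ be a weak limit point. Since $\mathcal K$ is weakly closed, $v\in\mathcal K$, and the first two assertions in (14) follow. Taking expectations and limits in (15) gives the third. ∎

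### C. A Gaussian Inequality

Our penalty for arbitrary unknown rates will be $J_q$. Its performance is governed by

$$B(\epsilon)\triangleq\int\gamma_\epsilon\,q. \tag{17}$$

**Lemma 3.** *For all $\epsilon\in[0,1]$, we have $B(\epsilon)\ge1-M^\pm(\epsilon)$.*

*Proof.* Equality holds at both endpoints, so let $\theta\triangleq1-\epsilon\in(0,1)$ and $\tau=\tau^\pm(\epsilon)$. By (12), it suffices to prove

$$\frac{B(\epsilon)}\theta\ \ge\ \frac1\theta-\Big(\frac1{\theta^2}-1\Big)\operatorname{artanh}\theta\ \ge\ G(\tau). \tag{18}$$

For $j\in\{0,1\}$, define

$$H_j(a)\triangleq\int_0^\infty u^j\phi(u+a)\,du,\qquad L_j(a)\triangleq\frac12\log\frac{H_j(-a)}{H_j(a)}.$$

We first show that $L_j$ is convex on $[0,\infty)$. For $j=0$, this also follows from the convexity of the normal hazard rate [16].

We have $L_j(a)=\frac12[K(a)-K(-a)]$, where $K(a)=\log\int_0^\infty u^je^{au-u^2/2}du$. It is therefore enough to show that $K'''\ge0$ on $\mathbb R$. Now $K'''(a)$ is the third central moment of the density $\nu(u)\propto u^je^{au-u^2/2}\mathbf 1_{\{u>0\}}$. Let $\mu$ be its mean. The function

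$$\log\frac{\nu(\mu+t)}{\nu(\mu-t)}=j\log\frac{\mu+t}{\mu-t}+2(a-\mu)t$$

is convex on $[0,\mu)$ and vanishes at zero. Also, $\nu(\mu-t)=0$ for $t>\mu$. Hence, on $(0,\infty)$, the difference $D(t)\triangleq\nu(\mu+t)-\nu(\mu-t)$ is nonpositive before some $t_*\in[0,\mu]$ and nonnegative after it. Since $\int_0^\infty tD(t)\,dt=0$,

$$K'''(a)=\int_0^\infty t(t^2-t_*^2)D(t)\,dt\ge0.$$

For the first inequality in (18), let $Q\triangleq G^{-1}$ and $U(t)\triangleq2\phi(Q(t))$ on $[0,1)$. Then $q(u)=Q(1-u)$, $Q'=1/U$, and $U'=-Q$. Integration by parts yields

$$\frac{B(\epsilon)}\theta=\int_0^1Q(t)Q(\theta t)\,dt=\theta\int_0^1\frac{U(t)}{U(\theta t)}\,dt.$$

Since $L_0=\operatorname{artanh}G$, the ratio $U(t)/(1-t^2)=L_0'(Q(t))$ is nondecreasing. Therefore

$$\frac{B(\epsilon)}\theta\ge\theta\int_0^1\frac{1-t^2}{1-\theta^2t^2}\,dt=\frac1\theta-\Big(\frac1{\theta^2}-1\Big)\operatorname{artanh}\theta.$$

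For the second inequality, regard $\theta$ as a function of $\tau>0$. Equation (6) reads

$$\frac1\theta=1+\frac{2H_1(\tau)}\tau=G(\tau)+\frac{2\phi(\tau)}\tau. \tag{19}$$

Because $H_1(-\tau)=\tau+H_1(\tau)$, the first form gives $\operatorname{artanh}\theta=L_1(\tau)$. Differentiating the second form gives $\theta'/\theta^2=2\phi(\tau)/\tau^2$. Convexity and $L_1(0)=0$ imply $L_1(\tau)\le\tau L_1'(\tau)$, so

$$\Big(\frac1{\theta^2}-1\Big)\operatorname{artanh}\theta\le\frac{1-\theta^2}{\theta^2}\cdot\frac{\tau\theta'}{1-\theta^2}=\frac{2\phi(\tau)}\tau.$$

Together with (19), this completes the proof of (18). ∎

### D. The Case of Noiseless Observations

*1) Adaptation without loss:* Consider a family of activity vectors in $(0,1)^S$, and write $\underline\tau^\pm(\underline\epsilon)\triangleq(\tau^\pm(\epsilon_s))_s$. Apply Lemma 1 with the constant weights $\lambda_s=\tau^\pm(\epsilon_s)$ and $v=\omega_{\underline\epsilon}$. With (12), this recovers the known bound $\delta_{J_\lambda}(\underline\epsilon)\le M^\pm(\underline\epsilon,\underline\xi)$. Rescaling a penalty does not change (3), so one weighted $\ell_1$ norm serves any family with proportional threshold vectors.

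Conversely, suppose that some penalty $f$ meets this bound at both $\underline\epsilon^1$ and $\underline\epsilon^2$, and that their threshold vectors are not proportional. By linear independence, there is $a\in\mathbb R^S$ with

$$\sum_s\xi_s\tau^\pm(\epsilon_s^1)a_s<0<\sum_s\xi_s\tau^\pm(\epsilon_s^2)a_s.$$

Let $t>0$ be the smallest of the $2S$ rates. Set $p_s^1=(a_s)_+\mathbf 1_{(0,t)}$ and $p_s^2=(-a_s)_+\mathbf 1_{(0,t)}$. Then

$$\langle\omega_{\underline\epsilon^1},p^1-p^2\rangle<0,\qquad\langle\omega_{\underline\epsilon^2},p^2-p^1\rangle<0. \tag{20}$$

Take $\ell$ and $v$ from Lemma 2. By (12), (14), and (10),

$$\|\omega_{\underline\epsilon^\ell}\|\le\langle\gamma_{\underline\epsilon^\ell},v\rangle\le\langle\omega_{\underline\epsilon^\ell},v\rangle.$$

Since $\|v\|\le1$, this forces $v=\omega_{\underline\epsilon^\ell}/\|\omega_{\underline\epsilon^\ell}\|$. The last assertion in (14) then contradicts (20). We have proved the following.

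**Theorem 1.** *Let $\mathcal E\subset(0,1)^S$. There is a convex penalty $f$ with $\delta_f(\underline\epsilon)\le M^\pm(\underline\epsilon,\underline\xi)$ for all $\underline\epsilon\in\mathcal E$ if and only if the vectors $\underline\tau^\pm(\underline\epsilon)$, $\underline\epsilon\in\mathcal E$, are all proportional.*

*2) Two rates with unknown labels:* Let $\xi_s=1/S$ and $0\le\epsilon_L<\epsilon_H\le1$. Fix $\alpha\in(0,1)$ with $\alpha S$ an integer. Let $\mathcal E_\alpha$ consist of all activity vectors in which $\alpha S$ subsets have rate $\epsilon_H$ and the others have rate $\epsilon_L$. We call these subsets dense and sparse, respectively. Write

$$\beta=1-\alpha,\qquad\epsilon=\alpha\epsilon_H+\beta\epsilon_L,\qquad\tau_L=\tau^\pm(\epsilon_L),$$

and abbreviate $\omega=\omega_{\epsilon_L}$, $\gamma_L=\gamma_{\epsilon_L}$, and $\gamma_H=\gamma_{\epsilon_H}$.

For finite $\kappa\in[0,\tau_L]$, define

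$$\begin{aligned}F(\kappa)&\triangleq R(\epsilon,\kappa)-\int(\beta\omega-\kappa)_+^2\\&=\beta M^\pm(\epsilon_L)+\alpha R(\epsilon_H,\kappa)+\int\big[\beta(\omega-\kappa)_+^2-(\beta\omega-\kappa)_+^2\big].\end{aligned} \tag{21}$$

The second form uses (11) and the fact that $R$ is affine in the rate. We will show that $\min F$ is the best worst-case phase transition over $\mathcal E_\alpha$.

With $\psi_\kappa\triangleq\min\{\beta(\omega-\kappa)_+,\alpha\kappa\}$, differentiation gives

$$\tfrac12F'(\kappa)=\alpha\epsilon_H\kappa-\alpha\int(\gamma_H-\kappa)_+-\int\psi_\kappa. \tag{22}$$

Hence $F'(\kappa)/\kappa$ is nondecreasing, and any positive zero of $F'$ minimizes $F$.

Suppose first that $\epsilon_H<1$. Then $F'(0)<0$. If $\tau_L<\infty$, then $F'(\tau_L)>0$, because $\psi_{\tau_L}=0$ and $\tau_L>\tau^\pm(\epsilon_H)$. If $\tau_L=\infty$, then $F'$ is eventually positive. We may thus fix a zero $\kappa\in(0,\tau_L)$ of $F'$ and set

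$$t_0\triangleq\epsilon_H-\frac1\kappa\int(\gamma_H-\kappa)_+.$$

If $\epsilon_H=1$, then $F'\ge0$, and we fix $\kappa=0$ and $t_0=1$ instead.

In both cases, $\kappa$ minimizes $F$, we have $0\le t_0\le\epsilon_H$, and

$$\int\psi_\kappa=\alpha\kappa t_0,\qquad\omega\ge\kappa\ \text{ on }(0,t_0),\qquad\beta\omega\le\kappa\ \text{ on }(t_0,1). \tag{23}$$

For $\kappa=0$ these assertions are trivial. For $\kappa>0$, the first is (22). The others follow because $\omega$ is nonincreasing, while $\psi_\kappa\in[0,\alpha\kappa]$ vanishes where $\omega\le\kappa$ and equals $\alpha\kappa$ where $\beta\omega>\kappa$.

Now define

$$\lambda\triangleq\max\{\beta\omega,\kappa\},\qquad p\triangleq\lambda\mathbf 1_{(0,t_0)}, \tag{24}$$

$$\bar v_L\triangleq\min\{\omega,\lambda\},\qquad\bar v_H\triangleq\lambda\mathbf 1_{(0,\epsilon_H)}+\min\{\gamma_H,\kappa\}.$$

By (23), $\bar v_L=\bar v_H=\lambda$ on $(0,t_0)$, and $\lambda=\kappa$ on $(t_0,1)$. Consequently,

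$$\begin{aligned}h_H&\triangleq\gamma_H-\bar v_H+p=(\gamma_H-\kappa)_+-\kappa\mathbf 1_{(t_0,\epsilon_H)},\\ h_L&\triangleq\beta(\omega-\bar v_L)-\alpha p=\psi_\kappa-\alpha\kappa\mathbf 1_{(0,t_0)}.\end{aligned}$$

For the second identity, note that both sides vanish where $\beta\omega>\kappa$, and that $\lambda=\kappa$ elsewhere. Both $h_H$ and $h_L$ are balanced, by the definition of $t_0$ and by (23). Moreover, $\bar v_H=\kappa$ on $\{h_H\ne0\}$ and $\bar v_L=\kappa$ on $\{h_L\ne0\}$.

Fix $\underline\epsilon\in\mathcal E_\alpha$. Let $\bar v$ be the profile equal to $\bar v_H$ on the dense subsets and to $\bar v_L$ on the sparse ones. For any $v\in\mathcal K$, let $v_H$ and $v_L$ be the averages of its components over the dense and sparse subsets. By (10),

$$\begin{aligned}\langle\gamma_{\underline\epsilon}-\bar v,v\rangle&=\alpha\int h_Hv_H+\int h_Lv_L+\beta\int(\gamma_L-\omega)v_L+\alpha\int p\,(v_L-v_H)\\&\le\alpha\int p\,(v_L-v_H).\end{aligned} \tag{25}$$

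For $v=\bar v$, all four terms in the first line vanish. Hence $\langle\gamma_{\underline\epsilon},\bar v\rangle=\|\bar v\|^2$. Since $\|\gamma_{\underline\epsilon}\|^2=1-\epsilon$,

$$\begin{aligned}1-\|\bar v\|^2&=\epsilon+\|\gamma_{\underline\epsilon}-\bar v\|^2\\&=\beta M^\pm(\epsilon_L)+\alpha R(\epsilon_H,\kappa)+\int\big[\beta(\omega-\lambda)_+^2+\alpha(\lambda^2-\kappa^2)\big]\\&=F(\kappa).\end{aligned} \tag{26}$$

The last step compares the integrand with that in the second form of (21). Both equal $\beta(\omega-\kappa)_+^2$ where $\beta\omega\le\kappa$, and both equal $\alpha\beta\omega^2-\alpha\kappa^2$ elsewhere.

For the upper bound, note that $\omega=\tau_L\ge\lambda$ on $(0,\epsilon_L)$. Thus $\bar v$ satisfies the hypotheses of Lemma 1, and $\delta_{J_\lambda}(\underline\epsilon)\le F(\kappa)$ throughout $\mathcal E_\alpha$.

For the lower bound, let $f$ be any penalty. Apply Lemma 2 to $\mathcal E_\alpha$, assigning to each activity vector the profile equal to $p$ on its dense subsets and to zero on the others. For the resulting $\underline\epsilon$ and $v$, the dense subsets maximize the sum of $\int pv_s$ among all choices of $\alpha S$ subsets. Therefore $\int pv_H\ge\int pv_L$, and (25) gives

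$$\sqrt{1-\delta_f(\underline\epsilon)}\le\langle\gamma_{\underline\epsilon},v\rangle\le\langle\bar v,v\rangle\le\|\bar v\|.$$

By (26), $\delta_f(\underline\epsilon)\ge F(\kappa)$.

It remains to compare with BP. Let $\tau=\tau^\pm(\epsilon)\in(0,\tau_L)$, and recall that $\omega$ has essential supremum $\tau_L$. If $\beta\tau_L>\tau$, the first form of (21) gives $F(\tau)<M^\pm(\epsilon)$. If $\beta\tau_L\le\tau$, it gives $F(\tau)=M^\pm(\epsilon)$ and $F'(\tau)=0$, so $\tau$ minimizes $F$. Rewriting $F$ by (11), we obtain the following.

**Theorem 2.** *The minimum over all convex penalties $f$ of $\max_{\underline\epsilon\in\mathcal E_\alpha}\delta_f(\underline\epsilon)$ equals*

$$\min_{0\le\kappa\le\tau_L}\Big\{R(\epsilon,\kappa)-\beta^2\Big[R\big(\epsilon_L,\min\{\kappa/\beta,\tau_L\}\big)-M^\pm(\epsilon_L)\Big]\Big\}. \tag{27}$$

*It is attained by the norm $J_\lambda$ with the weights (24). It equals the BP transition $M^\pm(\epsilon)$ if and only if*

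$$(1-\alpha)\,\tau^\pm(\epsilon_L)\le\tau^\pm(\epsilon). \tag{28}$$

For $S=2$, the only missing information is one bit, namely which half is denser. Under (28), withholding that bit removes the entire benefit of non-uniform sparsity for every convex penalty. Since $\tau^\pm(\epsilon)\sim\sqrt{2\log(1/\epsilon)}$ as $\epsilon\to0$ [1, eq. (22)], condition (28) holds for any fixed $\alpha$ and any fixed finite ratio $\epsilon_H/\epsilon_L$ once $\epsilon$ is small enough.

*3) Arbitrary unknown rates:* We return to general $\underline\xi$ and $\underline\epsilon$, and use the norm $J_q$, which depends only on the partition. Let

$$b\triangleq\langle\gamma_{\underline\epsilon},q\rangle=\sum_s\xi_sB(\epsilon_s)\le1.$$

Lemma 1 with $v=\lambda=q$ gives $\delta_{J_q}(\underline\epsilon)\le1-b^2$. Lemma 3 gives $b\ge1-M^\pm(\underline\epsilon,\underline\xi)$.

We claim that $\delta_{J_q}(\underline\epsilon)=1-b^2$. This is immediate if $\underline\epsilon=0$ or $\delta_{J_q}(\underline\epsilon)=1$. Otherwise, run the proof of Lemma 2 with $f=J_q$, $L=1$, and $p^1=0$.

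For large $N$, the signal $x$ chosen there is nonzero, so $\mathcal C(J_q,x)$ is the cone generated by $\partial J_q(x)$. This subdifferential is the convex hull of those signed permutations of the weights, within subsets, that maximize the inner product with $x$. The nonzero magnitudes of $x$ are distinct, so all these maximizers agree on its support, where they carry the $k_s$ largest weights of each subset.

Thus, for some $c_N\ge0$, each component of (16) equals $c_N$ times the cell averages of $q$ on its first $k_s$ cells. It also satisfies $\int_0^tv_s^{(N)}\le c_N\int_0^tq$ for all $t$. The sequence $c_N$ is bounded, because some $\epsilon_s$ is positive. In the limit, there is $c\ge0$ such that

$$v_s=cq\ \text{ on }(0,\epsilon_s),\qquad\int_{\epsilon_s}^t(v_s-cq)\le0\ \text{ for }t>\epsilon_s. \tag{29}$$

For $u\in(\epsilon_s,1)$, put $t=(1-u)/(1-\epsilon_s)$. Then

$$(\gamma_{\epsilon_s}-bq)(u)=Q(t)-b\,Q((1-\epsilon_s)t).$$

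Since $Q=G^{-1}$ is nonnegative, increasing, and convex on $[0,1)$, this expression is nonnegative and nonincreasing in $u$. On $(\epsilon_s,1)$ it is therefore a nonnegative mixture of indicators of intervals with left endpoint $\epsilon_s$. Hence (29) yields $\langle\gamma_{\underline\epsilon}-bq,v-cq\rangle\le0$. Because $\langle\gamma_{\underline\epsilon}-bq,q\rangle=0$, we conclude that

$$\sqrt{1-\delta_{J_q}(\underline\epsilon)}\le\langle\gamma_{\underline\epsilon},v\rangle\le b\langle q,v\rangle\le b,$$

which proves the claim.

Finally, apply Theorem 2 with $\epsilon_L=0$, $\epsilon_H=1$, and $\alpha=m$. Every vector in $\mathcal E_m$ has $M^\pm(\underline\epsilon,\underline\xi)=m$, and the optimal value is $F(0)=2m-m^2$. Combining these facts gives our main result.

**Theorem 3.** *For every partition and every $\underline\epsilon\in[0,1]^S$,*

$$\delta_{J_q}(\underline\epsilon)=1-\Big(\sum_s\xi_sB(\epsilon_s)\Big)^2\le1-\big(1-M^\pm(\underline\epsilon,\underline\xi)\big)^2. \tag{30}$$

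*If $\xi_s=1/S$ for all $s$, then for every $m\in\{1/S,\dots,(S-1)/S\}$,*

$$\min_{f\text{ convex}}\ \ \sup_{\underline\epsilon:\,M^\pm(\underline\epsilon,\underline\xi)\le m}\delta_f(\underline\epsilon)=2m-m^2, \tag{31}$$

*and the single norm $J_q$ attains the minimum for all these $m$.*

By monotonicity in $m$, the minimax value at any other $m\in(0,1)$ lies between $2m-m^2-2/S$ and $2m-m^2$. For $S\ge2$ equal subsets, the best constant $C$ in a guarantee $\delta_f(\underline\epsilon)\le C\,M^\pm(\underline\epsilon,\underline\xi)$, valid for all $\underline\epsilon$, lies in $[2-1/S,\,2]$. Thus two is the best constant that holds for all partitions.

These losses come from committing to one convex program. A decoder can instead solve the weighted $\ell_1$ problem for each of the at most $(N+1)^S$ count vectors $(k_s)$, and keep the sparsest output. It attains (2), because a fixed signal with fewer than $n$ nonzero entries is almost surely the unique sparsest solution of $y=Ax$.

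### E. The Case of Noisy Observations

The same transitions govern stability under noise. The norm $J_q$ also provides a denoiser that needs no activity rates.

**Proposition 1.** *Let $x^{\mathsf{true}}\in\Sigma_N(\underline\epsilon)$ and $\sigma>0$.*

*(a) Suppose that $\delta>\delta_f(\underline\epsilon)$. With probability tending to one, every minimizer $\hat x$ of $f$ subject to $\|y-Ax\|_2\le2\sigma\sqrt n$ satisfies*

$$\frac{\|\hat x-x^{\mathsf{true}}\|_2^2}{N\sigma^2}\le\frac{16\,\delta^2}{\big(\sqrt\delta-\sqrt{\delta_f(\underline\epsilon)}\big)^2}+o(1).$$

*(b) The denoiser $\eta_q(r)\triangleq\arg\min_x\{\frac12\|r-x\|_2^2+\sigma J_q(x)\}$ satisfies*

$$\frac{\mathbb E\|\eta_q(x^{\mathsf{true}}+\sigma g)-x^{\mathsf{true}}\|_2^2}{N\sigma^2}\le2M^\pm(\underline\epsilon,\underline\xi)+o(1).$$

*Proof.* Let $d=d(f,x^{\mathsf{true}})$. By [17, Cor. 3.5 and Rem. 3.2], with probability at least $1-e^{-t^2/2}$, the bound $\|w\|_2\le2\sigma\sqrt n$ implies

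$$\|\hat x-x^{\mathsf{true}}\|_2\le\frac{4\sigma n}{\big(\sqrt{n-1}-\sqrt{N(1-d)}-t\big)_+}.$$

The noise bound holds with probability tending to one. Taking $t=N^{1/4}$ gives (a).

For (b), we use the standard subgradient argument (see [18]). Let $z\in\partial J_q(x^{\mathsf{true}})$ be the vector constructed in Lemma 1 with $v=q$. Then $\eta_q(x^{\mathsf{true}}+\sigma z)=x^{\mathsf{true}}$. Proximal maps are nonexpansive, so the error is at most $\sigma\|g-z\|_2$. By (13) and Lemma 3, $\frac1N\mathbb E\|g-z\|_2^2\to2-2b\le2M^\pm(\underline\epsilon,\underline\xi)$. ∎

For $\delta<\delta_f(\underline\epsilon)$, the program in (a) already fails on some signals at $\sigma=0$.

## IV. Numerical Results

The values below are rounded evaluations of the preceding formulas, not simulations.

### A. Two Rates with Unknown Labels

The experiments in [1] use two equal subsets with activity ratio $r=\epsilon_H/\epsilon_L$ up to 100. For two equal subsets, (28) becomes $\tau^\pm(2\epsilon/(1+r))\le2\tau^\pm(\epsilon)$. At each global rate $\epsilon$, this holds for all $r$ up to a critical ratio $r_{\max}$. The table compares (2) with the optimal value (27) at $r=r_{\max}$.

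| $\tau^\pm(\epsilon)$ | $\epsilon$ | $r_{\max}$ | Labels known | Labels unknown |
|---|---|---|---|---|
| 0.7 | 0.290 | 10.6 | 0.53 | 0.63 |
| 1.0 | 0.143 | 32.9 | 0.34 | 0.41 |
| 1.3 | 0.065 | 115 | 0.20 | 0.25 |

At a global activity rate of 6.5%, for example, one half may be known to be 100 times denser than the other, and BP remains minimax among all convex programs.

### B. Arbitrary Unknown Rates

The next table gives the phase transitions when one of $S$ equal subsets is full and the others are empty.

| $S$ | Rates known | $J_q$ | BP |
|---|---|---|---|
| 2 | 0.50 | 0.75 | 0.83 |
| 10 | 0.10 | 0.19 | 0.33 |
| 100 | 0.010 | 0.020 | 0.061 |

The norm $J_q$ does not dominate BP. If every subset has rate 0.1, then BP needs $\delta\approx0.33$, whereas $J_q$ needs $\delta\approx0.5$.

## V. Conclusion

We determined what it costs a convex program to be denied the activity vector of a non-uniformly sparse signal. For rates in $(0,1)$, there is no cost exactly when all candidate vectors have proportional minimax thresholds. For two rates with unknown labels, the optimal transition is (27), and condition (28) identifies when BP cannot be improved. For arbitrary rates, one sum of sorted $\ell_1$ norms succeeds above $2M-M^2$, where $M$ is the transition for known rates, and it is stable under noise there. With equal subsets, this guarantee is optimal among all convex penalties at every multiple of $1/S$, and within $2/S$ of optimal elsewhere. The exact value between those multiples, and the analogue of (27) for three or more rates, remain open.
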